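# Can One Extra Bit per State Make Every Automaton Learnable with Near-Linear Queries?

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite automata cannot be learned from polynomially many membership queries, but they can once a teacher adds labels to the states. Angluin, Becerra-Bonache, Dediu and Reyzin (2009) introduced this model and left a polynomial gap. With $n$ states, $k$ letters and $\ell$ labels, order $n\log n/\log\ell$ queries are necessary, while their methods use $n^{1+O(\log k/\log \ell)}$ or order $n^2$ queries. We close the polynomial gap. We prove that: 1) for all fixed $k,\ell\ge2$, a helpful labeling makes $n(\log n)^{1+O(\log k/\log\ell)}$ queries sufficient, so one bit per state already gives a near-linear bound, and 2) for fixed $k$ and $(\log n)^{\Omega(1)}\le\ell\le n$, the query complexity is $\Theta(n\log n/\log\ell)$ and is attained in polynomial time.

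## 1 Introduction

This paper is about learning a finite automaton whose outputs have been refined. An ordinary query reveals whether a word is accepted. A *label query* also reveals a label that a teacher has attached to the state reached by the word. The learner only has to recover which words are accepted.

A combination lock shows what the refinement can do. The lock has $n$ states and accepts one secret word of length $n-2$. Finding that word takes exponentially many ordinary queries. If the teacher marks the dead state, the learner finds it letter by letter.

Angluin et al. (2009) showed that labels make *every* automaton learnable with polynomially many queries. Their upper and lower bounds are far apart, and we know of no later improvement. Table 1 compares them with ours.

| Labels $\ell$ | Lower bound | Earlier upper bound | This paper |
|---|---|---|---|
| $2$ | $n\log n$ | $n^{O(\log k)}$ | $n(\log n)^{O(\log k)}$ |
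| $k^{O(1/\varepsilon)}$ | $n\log n$ | $n^{1+\varepsilon}$ | $n(\log n)^{1+\varepsilon}$ |
| $(\log n)^{\Omega(1)}$ to $n$ | $n\log n/\log\ell$ | $n^{1+O(1/\log\ell)}$ | $n\log n/\log\ell$ |

*Table 1: Numbers of label queries, up to constant factors, for fixed $k$ and $\varepsilon$.*

### 1.1 Goal of this paper

With $n$ labels, the teacher can name every state and each transition costs one query. With a fixed number of labels, counting says that a transition must cost about $\log n$ queries. The known algorithms pay a power of $n$.

> **Theoretical Question.** Can a few well-chosen labels bring the cost of learning every automaton close to the counting bound?

We work in the original model:

- the automaton is arbitrary, and the teacher may not add states or change transitions;
- the learner has label queries only, and receives no counterexamples;
- the answer must be correct on every word.

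### 1.2 Main results and contributions

> **Theoretical results**
>
> 1. *Any* label alphabet with at least two symbols gives $n\,\mathrm{polylog}(n)$ queries for fixed $k$. The power of the logarithm tends to the optimal value $1$ as the number of labels grows.
> 2. With polylogarithmically many labels or more, the counting bound is *tight* up to a constant factor for fixed $k$.

Two ideas produce these bounds.

1. *Short probes.* Under random labels, an observer who knows the automaton can usually recognize a state with very few queries. The observer follows the state only where it departs from the remaining candidates, and each departure eliminates many of them.
2. *Sparse advice.* The learner does not know the automaton, and the probes sometimes fail. Fewer than $n$ bits are enough to describe the important part of the probe and to correct every failure. The teacher stores these bits in the labels.

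## 2 Related Work

### 2.1 Our setting compared to the literature

Angluin (1981) learned automata from membership queries and a set of words reaching every state. Angluin (1987) replaced this set by counterexamples; see Kruger et al. (2023) for lower bounds in that model. Freund et al. (1997) learned automata with random outputs from random walks.

The closest work is Angluin et al. (2009). Besides the counting bound, it has three results relevant here.

1. With $2^k$ labels, the teacher encodes a spanning tree and the learner uses $O(kn^2)$ queries.
2. With random labels, the learner compares complete trees of labels of logarithmic depth. This argument gives $n^{1+O(\log k/\log\ell)}$ queries. We reduce the depth from order $\log n$ to order $\log\log n$.
3. Near-linear bounds hold if the teacher may also *unfold* the automaton into a larger one. We show that unfolding is unnecessary.

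### 2.2 Our tools compared to the literature

We take the spanning-tree encoding and the fingerprints of Lemma A.2 from Angluin et al. (2009). Our proof of that lemma uses the congruence argument of Hopcroft and Karp (1971). We also use halving (Littlestone, 1988), sampling by random orders (Broder, 1997), and the binary search of Rivest and Schapire (1993). Lemma C.3 is a staged form of the random binning used to write on constrained memories (Kuznetsov and Tsybakov, 1974). The main new ingredients are the probes of Lemmas B.1 and C.1, and the way they are taught. All proofs are included.

## 3 Notations and Intuitions

### 3.1 Notations

Logarithms are to base two. The input alphabet is $X$, with $|X|=k\ge2$. We write $qw$ for the state reached from $q$ by the word $w$. For a set of words $W$, let
$$W^+=W\cup\{wa:w\in W,\ a\in X\}.$$

### 3.2 Intuition: why few labels are enough

Suppose the learner wants to know where a transition leads. There are two ways to look at its target.

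1. **Look everywhere.** Read the labels along all words of length below $r$. Two different states look alike with probability at most $\ell^{-r}$, and reading costs about $k^r$ queries. To separate all $n$ states by this bound, $\ell^r$ must exceed $n$, so the cost is a power of $n$.
2. **Look where a guess fails.** Guess which state lies along a word, and check the guess. If it is right, nothing further along that word needs to be read. If it is wrong, discard some candidates and examine the $k$ extensions. Only polylogarithmically many checks are made, so each needs only $\ell^r\ge\mathrm{polylog}(n)$.

The second method errs on a small fraction of the transitions. The teacher knows which ones and can list them.

## 4 Problem Formulation

### 4.1 The label-query model

**Definition 4.1 (Automaton).** An automaton $M$ has a finite state set $Q$, an initial state $q_0$, transitions $(q,a)\mapsto qa$, and outputs $\gamma:Q\to\{0,1\}$. Its *behavior* is the map $w\mapsto\gamma(q_0w)$.

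**Definition 4.2 (Label query).** A labeling is a map $\lambda:Q\to[\ell]$. A query on $w$ returns $(\gamma(q_0w),\lambda(q_0w))$.

### 4.2 The learner and the teacher

The learner is deterministic and knows $n,k,\ell$. The teacher knows the learner and $M$, and fixes the labels before any query is made.

**Definition 4.3 (Query complexity).** $\mathrm{LQ}(n,k,\ell)$ is the least $t$ for which some learner has the following property. Every automaton with at most $n$ states has a labeling on which the learner makes at most $t$ queries and returns an automaton with the same behavior.

## 5 Theoretical results and proof strategy

### 5.1 Main results

**Theorem 5.1 (Any number of labels).** There is an absolute constant $C$ such that, for all fixed $k,\ell\ge2$ and all sufficiently large $n$,
$$\mathrm{LQ}(n,k,\ell)\le n(\log n)^{1+C\log k/\log\ell}.$$

Thus the exponent of $n$ is one for every input alphabet and every nontrivial label alphabet. The proof is in Appendix C.

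**Theorem 5.2 (Efficient learning with more labels).** There is an absolute constant $C_0$ such that, for all $n,k\ge2$ and $\ell\ge k^{C_0}$,
$$\mathrm{LQ}(n,k,\ell)\le C_0k^2n\Big(1+\frac{\log n}{\log\ell}\Big)(k\log n)^{C_0\log k/\log\ell}.$$
The learner runs in time $\mathrm{poly}(n,k,\ell)$. The teacher finds a labeling in expected time $\mathrm{poly}(n,k,\ell)$.

The proof is in Appendix B.

**Corollary 5.3 (Tightness).** Fix $k\ge2$ and $c>0$. As $n\to\infty$, uniformly over $(\log n)^c\le\ell\le n$,
$$\mathrm{LQ}(n,k,\ell)=\Theta\Big(\frac{n\log n}{\log\ell}\Big).$$

*Proof.* In this range the last factor in Theorem 5.2 is bounded.

The lower bound is the counting bound of Angluin et al. (2009), which we recall. Let one letter act as an $n$-cycle, let only $q_0$ have output $1$, and let the other letters act arbitrarily. This gives $n^{(k-1)n}$ different behaviors. A learner can return at most $(2\ell)^t$ different answers within $t$ queries. Hence, for every $\ell$,
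$$\mathrm{LQ}(n,k,\ell)\ge\frac{(k-1)n\log n}{\log(2\ell)}.\qquad\square$$

### 5.2 Proof strategy: short probes and sparse advice

**Unexpected states $\Rightarrow$ informative labels.** Our first probe keeps the candidates that agree with the labels it has used, and samples a few of them. It expands a word only if that word reaches a state that no sample has produced. The label of such a state ought to be fresh, and so ought to eliminate most candidates.

The difficulty is that the candidates depend on the entire labeling. We reserve a *blank* label, which the probe ignores. Making an unexpected state blank does not change the run that led to it. This comparison supplies the freshness we need.

**Short probes $\Rightarrow$ short advice.** The teacher describes the probe only at nodes through which more than $\mathrm{polylog}(n)$ states pass. There are few such nodes, and the learner resolves the remaining small groups itself.

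**Two labels.** A single bit leaves no room for separate random, tree and advice components. We therefore build a second probe whose questions do not depend on the labels. The learner finds all states by expanding words near its prediction mistakes. It obtains the advice by hashing the answers received so far, and the teacher selects a labeling for which these hash values are the right advice.

## 6 Discussion

*Q: Is the teacher simply writing down the automaton?*

A: No. The labels hold $n\log\ell$ bits, whereas the transitions can require $(k-1)n\log n$ bits. When $\ell=n^{o(1)}$, almost all the information comes from which words lead to which labels.

*Q: Is the two-label learner efficient?*

A: For $\ell<k^{C_0}$ we bound only the number of queries. That learner uses halving over all automata and hash functions obtained by a probabilistic argument.

*Q: What is left open?*

A: For fixed $\ell$, a factor $(\log n)^{O(\log k/\log\ell)}$ still separates the bounds. We do not decide whether a fixed label alphabet achieves $O(n\log n)$. We also do not determine the optimal dependence on a growing $k$.

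## 7 Conclusion

We showed that one helpful bit per state lets every automaton over a fixed alphabet be learned exactly with a near-linear number of queries. With polylogarithmically many labels, the counting bound is attained by an efficient learner.

## References

- D. Angluin. A note on the number of queries needed to identify regular languages. *Information and Control*, 1981.
- D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 1987.
- D. Angluin, L. Becerra-Bonache, A. H. Dediu and L. Reyzin. Learning finite automata using label queries. *ALT*, 2009.
- A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.
- Y. Freund, M. Kearns, D. Ron, R. Rubinfeld, R. Schapire and L. Sellie. Efficient learning of typical finite automata from random walks. *Information and Computation*, 1997.
- J. Hopcroft and R. Karp. A linear algorithm for testing equivalence of finite automata. Technical report, Cornell University, 1971.
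- L. Kruger, B. Garhewal and F. Vaandrager. Lower bounds for active automata learning. *ICGI*, 2023.
- A. Kuznetsov and B. Tsybakov. Coding in a memory with defective cells. *Problems of Information Transmission*, 1974.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- R. Rivest and R. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 1993.

# Appendix

## A Setup and Shared Tools

### A.1 Conventions

The teacher gives equivalent states the same label. We may therefore assume that $M$ is minimal and has $m\le n$ states, all reachable.

Order words by length and then lexicographically. The *access word* of a state is the first word that reaches it from $q_0$. Access words form a prefix-closed set. We order states by their access words.

A *test* is a finite set of words. Its *reading* at $q$ lists the outputs and designated label components of the states $qu$, for $u$ in the test. A learner with a word $w$ reaching $q$ obtains the reading by querying the words $wu$.

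A *probe* is a decision tree that chooses each test from the earlier readings. It may depend on $M$ and on the labels. It *separates* a set of states if no two of them have the same complete sequence of readings.

### A.2 Lemmas

**Lemma A.1 (Minimality).** Let $R\subseteq Q\times Q$. Suppose every $(x,y)\in R$ has $\gamma(x)=\gamma(y)$ and, for each letter $a$, either $xa=ya$ or $(xa,ya)\in R$. Then $x=y$ for all $(x,y)\in R$.

*Proof.* Induction on $|w|$ gives $\gamma(xw)=\gamma(yw)$ for all $w$, and $M$ is minimal. $\square$

For $h:Q\to[H]$, the depth-$r$ *fingerprint* of $x$ is
$$\phi_h(x)=\big(\gamma(xu),h(xu)\big)_{|u|<r}.$$
Reading it takes at most $2k^{r-1}$ queries.

**Lemma A.2 (Fingerprints).** If $h$ is uniformly random and $x\ne y$, then $\Pr[\phi_h(x)=\phi_h(y)]\le H^{-r}$.

*Proof.* Assume $\gamma(xu)=\gamma(yu)$ for all $|u|<r$, since otherwise the probability is zero. Let $E_j$ be the equivalence relation generated by the pairs $(xu,yu)$ with $|u|<j$. Then $E_0$ is the identity and $E_1\ne E_0$.

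Suppose $E_{j+1}=E_j$ for some $1\le j<r$. Then $E_j$ is preserved by every letter and relates only states with equal outputs, which contradicts Lemma A.1. Hence $E_r$ has at most $m-r$ classes. The fingerprints agree only if $h$ is constant on each class. $\square$

Suppose a probe of depth at most $T$ separates $Q\setminus F$, and let $B\ge1$. Call a node *large* if more than $B$ states of $Q\setminus F$ pass through it. Stop the probe at the first node that is not large. A *cell* is the set of states that stop at the same node. Each cell has at most $B$ states outside $F$.

**Lemma A.3 (Pruning).** There are at most $Tm/B$ large nodes. Suppose the learner knows a set $W$ of words reaching every state. Suppose it also receives, for each large node, a record containing the node's test and a word of $W$ that passes through the node. Then it can sort $W^+$ into cells, running on each word only an initial part of the probe.

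*Proof.* Large nodes are not leaves, so they have depth below $T$. Nodes of equal depth receive disjoint sets of states. This gives the count.

List the records by increasing depth. The learner keeps $W^+$ partitioned by the readings obtained so far. For each record, it applies the test to every word in the part containing the named word, and splits that part. $\square$

## B Learning with Many Labels

### B.1 Parameter choices and the ideal probe

Let $s=\lfloor\ell^{1/6}\rfloor$. Taking $C_0$ large ensures $s\ge4(k+1)^2(11k)^4$. Set
$$\beta=2+2\lceil\log(2kn)\rceil,\qquad \delta=\frac1{100k\beta},\qquad D=1+k\Big(17+\frac{8\log n}{\log s}\Big),$$
$$T=\lceil D/\delta\rceil,\qquad B=4T(\beta+kT).$$
Let $r$ be the least positive integer with $s^r\ge(2T^3+B)/\delta$. The right side is $(k\log n)^{O(1)}$, so
$$k^{r-1}\le(k\log n)^{O(\log k/\log\ell)}.\tag{1}$$

Let $\eta=(11k)^{-4}$. Draw $g(x)$ independently for each state $x$. It is $0$, or *blank*, with probability $\eta$, and is otherwise uniform on $\{1,\dots,s/\eta\}$. Each nonblank value has probability at most $\eta/s$. Also draw independent uniform linear orders $\prec_{ij}$ of $Q$, for $i\ge1$ and $j\in[s]$.

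The *ideal probe* examines an unknown state $q$ and is allowed to compare states exactly. It keeps a queue, which initially holds the empty word. It also keeps sets of words $U\subseteq O$ and a set of states $\mathcal L$, all initially empty. Its candidate set is always
$$S=\{p\in Q:\ g(pu)=g(qu)\text{ for all }u\in U\}.$$
While the queue is nonempty, step $i$ is as follows.

1. Remove the first word $w$ from the queue.
2. For $j\in[s]$, let the sample $c_{ij}$ be the $\prec_{ij}$-least member of $S$. Add $c_{ij}u$ to $\mathcal L$ for every $u\in U\cup\{w\}$.
3. If $qw\in\mathcal L$, note that state. Otherwise, if $qw=qu$ for some $u\in O$, note $u$. In either case the step ends.
4. Otherwise *open* $w$: note $\gamma(qw)$ and $g(qw)$, add $w$ to $O$, and append its $k$ extensions to the queue. If $g(qw)\ne0$, also add $w$ to $U$.

### B.2 Main result

*Proof of Theorem 5.2.* Each label has five components:

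- a tree component with $(k+1)^2$ values;
- one advice bit;
- the value $g$;
- two independent uniform values $h,h'\in[s^2]$.

The number of labels is at most $4(k+1)^2(11k)^4s^5\le\ell$.

**Finding the states.** In the tree of access words, the tree component gives the letters of a node's first child and next sibling, if these exist. With $m$ queries, the learner obtains the set $W$ of access words, their outputs, and all $m$ advice bits. The set $W^+$ has at most $2km$ words and does not depend on the random choices.

**The actual probe.** Run the ideal probe for at most $T$ steps, replacing equality of states by equality of depth-$r$ fingerprints $\phi_h$. Each step is one test, which reads only $\gamma$, $g$ and $h$.

Let $F$ be the set of states whose ideal run either exceeds $T$ steps or compares two different states with equal fingerprints. Outside $F$, the actual run reproduces the ideal run. By Lemma B.1(a), the probe separates $Q\setminus F$.

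By Lemma B.1(b), an ideal run exceeds $T$ steps with probability at most $\delta$. During its first $T$ steps we have $|\mathcal L|\le sT^2$, so it makes at most $2sT^3$ comparisons. The ideal run is independent of $h$. Lemma A.2 therefore gives
$$\Pr[q\in F]\le\delta+2sT^3s^{-2r}\le2\delta.$$
The expected number of tests on $q$ is at most $D+2\delta T\le4D$.

**Sorting into cells.** Apply Lemma A.3. A test is specified by a word of length below $T$, which takes at most $kT$ bits. Each record takes at most $\beta+kT$ bits, including a continuation bit and a bit for its type. These records total at most $m/4$ bits.

**Resolving the cells.** Call $q$ *exceptional* if $q\in F$, or if its cell contains a different state $p\notin F$ with $\phi_{h'}(p)=\phi_{h'}(q)$. The cells and $F$ are independent of $h'$. So $q$ is exceptional with probability at most $2\delta+Bs^{-2r}\le3\delta$.

For each word of $W^+$ that reaches an exceptional state, the teacher writes a $\beta$-bit record naming that word and the corresponding access word. The expected total length is at most $6km\delta\beta=0.06m$.

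The learner reads $\phi_{h'}$ at every word of $W^+$. For an unlisted word, exactly one unlisted access word has the same cell and fingerprint, namely the one reaching the same state. Thus the learner determines every transition.

**Fixing the random choices.** By Markov's inequality, with probability at least $1/2$ both of the following hold:

- the exception records take at most $m/4$ bits;
- the probe runs at most $32kmD$ tests on $W^+$.

The teacher samples until both hold. All records and a terminating bit then fit in the $m$ advice bits. Writing them changes no reading used above.

The learner makes $O(kmDk^{r-1})$ queries, and (1) gives the stated bound. Only the orders with $i\le T$ are needed, and all computations take time $\mathrm{poly}(n,k,\ell)$. $\square$

### B.3 Lemma

**Lemma B.1 (The ideal probe is short).**

(a) For fixed $g$ and orders, the notes taken by the ideal probe determine $q$.

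(b) For every $q$, the expected number of steps is at most $D$.

*Proof.* Opened words lead from $q$ to distinct states. So the run ends, after $1+k|O|$ steps.

(a) Two states $q,q'$ with the same notes have the same set $O$. If $O$ is empty, the first note names the state. Otherwise $O$ contains the empty word, and $\{(qu,q'u):u\in O\}$ satisfies Lemma A.1.

(b) A word $w$ opened at step $i$ is of one of three types:

- *blank*, if $g(qw)=0$;
- an *echo*, if it is not blank and $g(qw)=g(c_{ij}w)$ for some $j$;
- a *surprise*, otherwise.

Let $N_{\rm b},N_{\rm e},N_{\rm s}$ count these types, and let $N=|O|$ be their sum.

**Blanks.** The set $O$ is prefix-closed. The number of prefix-closed sets of $t$ words is $\binom{kt}{t}/((k-1)t+1)\le(ek)^t$. Fix one whose words lead from $q$ to distinct states. More than $t/4$ of these states are blank with probability at most $2^t\eta^{t/4}$. Therefore
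$$\Pr[N=t,\ N_{\rm b}>t/4]\le(2e/11)^t\le2^{-t}.$$
Since $\sum_t t2^{-t}=2$,
$$\mathbb EN_{\rm b}\le\mathbb EN/4+2.\tag{2}$$

**Echoes.** Fix the orders, a state $x$, and all values of $g$ except $g(x)$. Suppose that, with $g(x)=v\ne0$, step $i$ opens an echo $w$ with $qw=x$. We claim that the run with $g(x)=0$ is identical up to the decision to open $w$.

We argue by induction over the steps $i'\le i$. At the start of step $i'$, every $u\in O$ has $qu\ne x$, because opened words reach distinct states. So the labels noted so far are unchanged. Since $g(qu)\ne0$ for $u\in U$, making $x$ blank removes from $S$ exactly the candidates $p$ with $pu=x$ for some $u\in U$, and adds none.

No sample $c_{i'j}$ of the original run is removed. Otherwise $x$ would have entered $\mathcal L$ by step $i'$, and $w$ would not have been opened. Each sample therefore remains least in its order. The set $\mathcal L$ and the decision at step $i'$ are unchanged, which proves the claim.

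A run opens at most one word reaching $x$. So $i$, $w$ and the samples $c_{ij}$ are determined by the run with $g(x)=0$, and do not depend on $v$. Also $c_{ij}w\ne x$, since $c_{ij}w\in\mathcal L$. Thus $v$ is one of at most $s$ already fixed values $g(c_{ij}w)$. Their total probability is at most $\eta=\Pr[g(x)=0]$. It follows that
$$\Pr[\text{an echo reaches }x]\le\Pr[\text{a blank opened word reaches }x].$$
Summing over $x$ gives
$$\mathbb EN_{\rm e}\le\mathbb EN_{\rm b}.\tag{3}$$

**Surprises.** Condition on $g$ and on the orders used before step $i$. This fixes $w$ and $S$. Let $f$ be the fraction of $p\in S$ with $g(pw)=g(qw)$.

A surprise multiplies $|S|$ by $f$, and $S$ always contains $q$. So at most $2\log n/\log s$ surprises have $f\le s^{-1/2}$.

The $s$ samples are independent and uniform in $S$. If $f>s^{-1/2}$, they all disagree with $g(qw)$ with probability at most $e^{-\sqrt s}\le1/(4k)$. Summing over steps,
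$$\mathbb EN_{\rm s}\le\frac{2\log n}{\log s}+\frac{1+k\,\mathbb EN}{4k}.\tag{4}$$

Combining (2)–(4) gives $\mathbb EN\le\frac34\mathbb EN+\frac{33}8+\frac{2\log n}{\log s}$. Hence $\mathbb EN\le17+8\log n/\log s$. $\square$

## C Learning with Few Labels

### C.1 Parameter choices

Here $k$ and $\ell$ are fixed, $n$ is large, and implicit constants may depend on $k$ and $\ell$. We reset the parameters:
$$L=\lceil4\log n\rceil,\qquad \varepsilon=\frac1{4kL^2},\qquad T=\lceil\varepsilon^{-1}\ln n\rceil=O(\log^3n),$$
$$B=\lceil\log^6n\rceil,\qquad r=\Big\lceil\frac{14\log\log n}{\log\ell}\Big\rceil,\qquad m_0=\lceil\log^2n\rceil.$$
The labeling is a single uniformly random map $h:Q\to[\ell]$. Fingerprints have depth $r$, and $\ell^{-r}\le\log^{-14}n$.

### C.2 Main result

*Proof of Theorem 5.1.* We show that
$$\mathrm{LQ}(n,k,\ell)=O\big(n(\log n)^{7+28\log k/\log\ell}\big).\tag{5}$$
This proves the theorem when $\ell<k^{C_0}$, because then $1<C_0\log k/\log\ell$. Theorem 5.2 covers the other case.

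We first let the learner request messages from the teacher, and remove the messages at the end.

**Stage 1: start-up.** Search words in order from the empty word. Read each word's fingerprint, and extend the word only if its fingerprint is new. Stop when the search is exhausted or $m_0$ fingerprints have been seen.

By Lemma A.2, with probability $1-o(1)$ the first $\min(m,m_0)$ states have distinct fingerprints. On this event only access words are extended, and the queries do not depend on $h$. If $m<m_0$, the learner has found $M$ and stops. Otherwise let $V_0$ be the set of states reached by these queries. It depends only on $M$, and $|V_0|\ge m_0$.

**Stage 2: reaching every state.** The learner is told $m$ and starts a new search. It queries the empty word and the one-letter extensions of *active* words, in order.

Before each query it predicts the label. It takes a plurality vote among the $m^{km}\ell^m$ labeled transition tables, keeping only those consistent with the earlier labels seen in this stage. Ties are broken by a fixed rule. A mistake at least halves the surviving set, so there are $O(m\log n)$ mistakes.

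A queried word $w$ is active if it has a prefix $u$, with $|w|-|u|<r$, that is empty or caused a mistake. Any access word not made active by this rule is *flagged* by the teacher, and is also active. The set $W$ of active words thus contains every access word, and
$$|W|=O(mk^r\log n).$$
In particular, a word of $W^+$ can be indexed with $O(\log n)$ bits.

In this stage each state is first reached by its access word. The prediction there depends only on the labels of earlier states. Given those labels, it is correct with probability $1/\ell$. A flag requires correct predictions at $r$ specified access words, so
$$\Pr[\text{the access word of }x\text{ is flagged}]\le\ell^{-r}\quad\text{for every }x.\tag{6}$$

**Stage 3: sorting into cells.** Take the probe and the set $F$ of Lemma C.1, and apply Lemma A.3. Each record takes $O(\log^2n)$ bits, so the records total $O(m/\log n)$ bits.

Call a state *tainted* if it or one of its $k$ successors lies in $F$. The expected number of tainted states is $O(m\log^{-9}n)$. The cells that contain tainted states hold, in total, at most $B+1$ states per tainted state.

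For every state in these cells, the teacher gives the index of its access word. For that word and each of its $k$ extensions, the teacher also says whether it reaches $F$ and, if so, names the state. The expected length of this information is $O(m/\log^2n)$. With probability $1-o(1)$ it is at most $m/\log n$.

The learner deletes from $W$ all unlisted words in these cells. The remaining set $W'$ still contains every access word. If $w\in W'$ and $w$ or an extension $wa$ reaches $F$, then $w$ reaches a tainted state and is listed. So the learner can give each state of $F$ its own block in $(W')^+$, and group the other words by cell.

**Stage 4: completion.** Lemma C.2 now recovers the behavior of $M$.

Stage 3 costs $O(TL^2k^r)$ queries per word of $W^+$, and Stage 4 costs $O(B)$ per word. The four stages together use $O(nk^{2r}\log^7n)$ queries, which is the bound in (5).

**Scheduling the messages.** Assume $m\ge m_0$. List the states of $V_0$ first, and then the others in their usual order. Put $v_j=2^j|V_0|$, and let $J$ be the largest index with $v_J\le m$. For $j\le J$, let $V_j$ consist of the first $v_j$ states of the list. Put $V_{J+1}=Q$. These sets depend only on $M$, and $|V_{j+1}|\le2v_j$.

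Message $0$ is requested after Stage 1. For $1\le j\le J$, message $j$ is requested just after Stage 2 first reaches the last state of $V_j$. When message $j$ is requested, the set of states reached by all queries so far is exactly $V_j$.

Message $j$ contains:

- the number $m$, and the query index at which the next message is due, if there is one;
- the query indices of the flagged access words of states in $V_{j+1}$;
- if $j=J$, all the information for Stage 3.

By (6), Markov's inequality and a union bound over $j$, with probability $1-o(1)$ every $V_{j+1}$ has at most $|V_{j+1}|/\log^2n$ flags. Message $j$ then has a self-delimiting encoding of length $O(\log n+v_j/\log n)$. This is at most $v_j/16$, because $v_j\ge\log^2n$.

For large $n$, all the required events hold together for at least half of the labelings. Lemma C.3 removes the messages and proves (5). $\square$

### C.3 Lemmas

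**Lemma C.1 (A probe for a single random labeling).** There are a probe of depth at most $T$ and a set $F$, both depending on $h$, such that the probe separates $Q\setminus F$ and
$$\Pr[q\in F]=O(\log^{-9}n)\quad\text{for every }q.$$
Each test reads the fingerprints at all prefixes of two words of length at most $L^2$.

*Proof.* Fix $S\subseteq Q$ with $|S|\ge2$. Call a yes/no question about $q$ *balanced* if each answer holds for at least an $\varepsilon$ fraction of $S$. We first find a balanced question without reference to $h$.

The *simple* questions are
$$\gamma(qu)=1?\qquad qu=z?\qquad qu=qv?$$
where $z\in Q$ and $|u|,|v|\le L^2$. If one of them is balanced, use it.

Otherwise each holds for a fraction of $S$ below $\varepsilon$ or above $1-\varepsilon$. Among words of length at most $L^2$, write $u\approx v$ if $qu=qv$ for a fraction above $1-\varepsilon$. This is an equivalence relation, since $1-2\varepsilon>\varepsilon$. Call $u$ *settled* if $qu$ takes one value on a fraction above $1-\varepsilon$. Otherwise call $u$ *diffuse*; then every value has frequency below $\varepsilon$. The empty word is diffuse.

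**A long chain of diffuse words.** We construct pairwise inequivalent diffuse words $u_1,\dots,u_L$, each a prefix of the next, with $|u_j|\le j^2$. Start with the empty word. Given $u_1,\dots,u_j$ with $j<L$, we claim that some $u_jv$ with $|v|\le j$ is diffuse and inequivalent to all of them.

Suppose not. Let $\mathcal C_i$ be the set of classes of the diffuse words $u_jv$ with $|v|\le i$. These sets increase with $i$, and $|\mathcal C_0|=1$ while $|\mathcal C_j|\le j$. So $\mathcal C_i=\mathcal C_{i+1}$ for some $i<j$. Choose a set $P$ of representatives of $\mathcal C_i$ among the words that define it, with $u_j\in P$.

For $u\in P$ and $a\in X$, the word $ua$ is either settled or equivalent to a member of $P$. This gives $k|P|$ equalities, each valid on a fraction of $S$ above $1-\varepsilon$. Since $(k+1)L\varepsilon\le1/2$, at least half of $S$ satisfies all of them and also has the majority output at every word of $P$.

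For two such states $p,q$, the relation $\{(pu,qu):u\in P\}$ satisfies Lemma A.1. Hence $pu_j=qu_j$. This contradicts the diffuseness of $u_j$ and proves the claim.

**A balanced question from the chain.** Call $q$ *spread* if $qu_1,\dots,qu_L$ are distinct. At least a fraction $1-L^2\varepsilon\ge3/4$ of $S$ is spread. Add states one at a time to a set $Z$ until
$$S'=\{q\in S:\ q\text{ is spread and }qu_L\in Z\}$$
contains at least a quarter of $S$. Since $u_L$ is diffuse, $S'$ contains at most a fraction $1/4+\varepsilon$. So the question "$q\in S'$?" is balanced.

Starting from $Q$ and splitting repeatedly gives a tree of questions with singleton leaves. It is independent of $h$. Its depth is at most $T$, because $n(1-\varepsilon)^T\le1$.

**Answering the questions.** Simple questions are answered from outputs or by comparing fingerprints. The error probability is at most $\ell^{-r}$.

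For a chain question, answer yes if the fingerprints of $qu_1,\dots,qu_L$ are distinct and some $p\in S'$ has $h(pu_i)=h(qu_i)$ for all $i$. There are three cases for $q\in S$.

- If $q$ is not spread, the answer is always correct.
- If $q\in S'$, the error probability is at most $L^2\ell^{-r}$.
- If $q$ is spread and $qu_L\notin Z$, fix $p\in S'$. Then $pu_L\ne qu_L$, so $pu_i\ne qu_i$ for every $i$. The edges $\{pu_i,qu_i\}$ cover at least $L$ vertices, so they contain a forest with at least $L/2$ edges. The labels agree across all these edges with probability at most $2^{-L/2}\le n^{-2}$. A union bound over $p$ gives error probability at most $1/n$.

Let $F$ consist of the states for which some question on their correct branch is answered wrongly. Every other state reaches its own leaf, so the probe separates $Q\setminus F$. Finally,
$$\Pr[q\in F]\le T(L^2\ell^{-r}+1/n)=O(\log^{-9}n).\qquad\square$$

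**Lemma C.2 (Completion).** Let $W$ contain every access word. Suppose the learner knows a partition of $W^+$ in which words reaching the same state share a block, and each block reaches at most $B$ states. Then it can recover the behavior of $M$ with $O(B|W^+|+m\log(2|W|))$ queries.

*Proof.* Query the outputs of $W$. Every block contains a word of $W$. Form an automaton $\widehat M$ with state set $W$, starting at the empty word and using the queried outputs. Its transition on $(w,a)$ goes to any word of $W$ in the block of $wa$.

Suppose two words $w,w'\in W$ share a block but are inequivalent in $\widehat M$. Take a word $u$ of length at most $|W|$ that distinguishes them in $\widehat M$, and query $wu$ and $w'u$. If the outputs differ, the suffix $u$ distinguishes two words of one block in $M$.

Otherwise $\widehat M$ is wrong on $u$ from one of the two, say $w$. Write $u=a_1\cdots a_t$, and let $w_i$ be the state of $\widehat M$ after reading $a_1\cdots a_i$ from $w$. The values
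$$b_i=\gamma(q_0w_ia_{i+1}\cdots a_t)$$
satisfy $b_0\ne b_t$. Binary search finds $i$ with $b_i\ne b_{i+1}$. The suffix $a_{i+2}\cdots a_t$ then distinguishes $w_ia_{i+1}$ from $w_{i+1}$ in $M$, and these two words share a block.

In either case, query the suffix after every word of that block, split the block by output, and rebuild $\widehat M$. Words reaching the same state stay together. There are fewer than $m$ splits, and each word takes part in fewer than $B$ of them. This gives the query bound.

At the end, the words of $W$ in each block are equivalent in $\widehat M$. Map each state of $M$ to the equivalence class of its access word. This map preserves the initial state, the outputs and the transitions. So the two behaviors agree. $\square$

**Lemma C.3 (Removing the messages).** Consider a deterministic learner that may request self-delimiting messages, and a family of automata with at most $n$ states. Suppose each automaton in the family has state sets $V_0\subset\dots\subset V_J$, of sizes $v_j=2^jv_0$ with $v_0\ge\log^2n$, and a set $\mathcal G$ of at least half of its labelings. Suppose that for every $h\in\mathcal G$ there are messages $\mu_0(h),\dots,\mu_J(h)$ such that:

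1. with these messages, the learner succeeds within $t$ queries;
2. $\mu_j(h)$ has at most $v_j/16$ bits;
3. when $\mu_j(h)$ is requested, the set of states reached by the queries is exactly $V_j$.

Then, for large $n$, the messages can be replaced by fixed functions of the transcript, so that every automaton in the family has a labeling on which the learner succeeds within $t$ queries.

*Proof.* For each $j$, let $f_j$ be an independent random function from transcripts of queries and answers to $\{0,1\}^n$. The learner reads message $j$ from the beginning of $f_j(\text{transcript})$.

Fix an automaton, and pad each $\mu_j(h)$ to $\lfloor v_j/16\rfloor$ bits. Put $V_{-1}=\emptyset$, $\mathcal G_{-1}=\mathcal G$, $\rho_{-1}=1/2$ and $\rho_j=\rho_{j-1}2^{-1-v_j/16}$. For large $n$,
$$\rho_j\ge2^{-j-2-v_j/8}\ge2^{-v_j/4}.$$
We fix the labels on $V_0,V_1,\dots$ in turn. After round $j$ we keep a set $\mathcal G_j\subseteq\mathcal G$ of extensions of the fixed labels. It contains at least a fraction $\rho_j$ of all extensions, and $f_0,\dots,f_j$ supply the correct messages for each of its members.

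In round $j$, there are at least $2^{v_j/2}$ assignments $\alpha$ to $V_j\setminus V_{j-1}$. Call $\alpha$ *promising* if at least a fraction $\rho_{j-1}/2$ of its extensions lie in $\mathcal G_{j-1}$. By averaging, at least a fraction $\rho_{j-1}/2$ of the assignments are promising.

The members of $\mathcal G_{j-1}$ that extend a promising $\alpha$ have the same earlier messages and the same labels on $V_j$. By condition 3, they have the same transcript $\tau_\alpha$ at request $j$. Different assignments give different transcripts, since every state of $V_j$ has been queried.

Let $\mu_\alpha$ be the most frequent value of $\mu_j(h)$ among these members. If $f_j(\tau_\alpha)$ begins with $\mu_\alpha$ for some promising $\alpha$, fix that $\alpha$. Its extensions in $\mathcal G_{j-1}$ with $\mu_j(h)=\mu_\alpha$ form a valid set $\mathcal G_j$.

The function $f_j$ is independent of the earlier rounds. So round $j$ fails with probability at most
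$$\exp\Big(-2^{v_j/2}\cdot\frac{\rho_{j-1}}2\cdot2^{-v_j/16}\Big)\le\exp(-2^{v_j/4})\le e^{-n^2}.$$
There are at most $n$ rounds and at most $n\cdot n^{kn}2^n$ automata. By a union bound, some choice of the functions makes every round succeed for every automaton. Fix that choice. The teacher uses any labeling in the nonempty set $\mathcal G_J$. $\square$
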